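# Sample amplification is sharply limited, but not determined, by the rate of learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sample amplifier turns $n$ independent draws from an unknown distribution into a dataset that is statistically indistinguishable from $n+m$ draws. Amplification can succeed where learning is impossible, and its known limits rely on the structure of particular models. We determine the trade-off between the two tasks for arbitrary dominated classes, whose members may have different supports and unbounded likelihood ratios. If the densities are at most $B$ and the best achievable squared Hellinger error is $r\gg 1/n$, then the largest feasible $m$ lies between $1/r$ and $\min\{n,\sqrt{n\log(4B/r)/r}\}$, up to universal constants. Every value in this range occurs, so the logarithm is necessary. We also locate two classical models in the range. Log-concave densities on $\mathbb R^d$, $d\ge2$, lie at its upper end, with $m=\widetilde\Theta(n^{(d+3)/(2d+2)})$. Densities of bounded variation lie strictly inside it, with $m=\Theta(n^{2/(d+2)})$.

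## 1 Introduction

Generative models are often used to enlarge a dataset. When the enlarged dataset passes every statistical test, one would like to know whether anything had to be learned to produce it. Axelrod et al. (2020) formalized this question as *sample amplification*: map $n$ independent draws from an unknown $P\in\mathcal P$ to a list whose law is close to $P^{n+m}$ in total variation. The best achievable error is Le Cam's deficiency between $n$ and $n+m$ observations, which is of order $m/n$ in finite-dimensional models (Le Cam, 1974; Helgeland, 1982; Mammen, 1986). Amplification has recently been applied to quantum cloning (Bansal et al., 2026) and to data-dependent probability estimation (Feldman et al., 2026).

Amplification can be much easier than learning. For distributions on $k$ points, one can add order $n/\sqrt k$ observations even when $n\ll k$ (Axelrod et al., 2020). Axelrod et al. (2024) showed that any estimator with small $\chi^2$ risk yields a good amplifier. They proved matching lower bounds for product models and several specific families, and gave examples in which the cost of producing one extra observation bears no fixed relation to the cost of learning.

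These results leave the general converse open. Is there an amount of amplification that forces a class to be learnable? More precisely, which combinations of amplification and learning performance can occur?

**Main contributions.** We answer both questions up to universal constants.

- *Amplification forces learning.* If a class with densities at most $B$ can be amplified by $m\le n$ observations, then it can be learned from $n+m$ observations to squared Hellinger error $O\big(\frac n{m^2}\log(2+\frac{Bm^2}n)\big)$. For instance, on $b$-bit strings, no class can be amplified by $m\gg\sqrt{nb}$ without being learnable. We assume no lower bound on the densities, no entropy bound, and no convexity or product structure.
- *The trade-off is exact.* Every amplification size between this limit and the one attained by naive resampling is optimal for some class.
- *Different positions in the range occur naturally.* We find the optimal amplification size for densities of bounded variation and, up to a logarithm, for log-concave densities.

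The proof follows the posterior probability of the true distribution as data arrive. If the Bayes predictor has error $r$, then $m$ more observations should raise the log-posterior by at least about $mr$. Its fluctuations are controlled by the same error and are about $\sqrt{nr}$. An amplifier cannot create evidence, so the gain must be hidden by the fluctuations.

**Notation.** We write $f\lesssim g$ if $f\le Cg$ for a universal constant $C$, and $f\asymp g$ if also $g\lesssim f$. In Theorems 3 and 4 and their proofs, constants may depend on $d$. We set $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ and $\chi^2(Q\|P)=\int(dQ/dP-1)^2dP$. Recall that $\mathsf{TV}(P^m,Q^m)\le\sqrt m\,H(P,Q)$. Throughout, $n,m\ge1$, $N=n+m$ and $X^s=(X_1,\dots,X_s)$.

## 2 Preliminaries

**Amplification and learning.** For a class $\mathcal P$, define
$$\varepsilon^\star(n,m)=\inf_T\sup_{P\in\mathcal P}\mathsf{TV}(TP^n,P^{n+m}),\qquad m^\star(n)=\sup\{m\ge0:\varepsilon^\star(n,m)\le 1/10\},$$
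where $T$ ranges over randomized maps. The error is non-decreasing in $m$, and it cannot increase when we pass to a subclass.

The *learning radius* $r_n(\alpha)$ is the infimum of those $r$ for which some randomized estimator $\widehat P$ based on $n$ observations satisfies
$$\sup_{P\in\mathcal P}\mathbb P\big(H^2(\widehat P,P)>r\big)\le\alpha .$$

**Two amplifiers.** Appending $m$ draws from $\widehat P$ to the data gives
$$\varepsilon^\star(n,m)\le\alpha+\sqrt{m\,r_n(\alpha)}.\tag{1}$$
It is often better to hide the new draws among the old ones. The next lemma is the shuffling bound of Axelrod et al. (2024) combined with a triangle inequality. Appendix D includes a proof.

**Lemma 1.** *Compute $\widehat Q$ from the first $\lfloor n/2\rfloor$ observations. Output those observations, followed by a uniformly random ordering of the remaining ones together with $m$ draws from $\widehat Q$. Let $\widetilde Q$ be any distribution depending on $P$ and on the first $\lfloor n/2\rfloor$ observations. Then the error of this amplifier under $P$ is at most*
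$$\mathbb E\min\Big\{1,\ m\,\mathsf{TV}(\widehat Q,\widetilde Q)+m\sqrt{2\chi^2(\widetilde Q\|P)/n}\Big\}.$$

## 3 Amplification as a constraint on the log-posterior

Put a prior on a finite subclass $\{P_\theta\}\subseteq\mathcal P$, with positive mass on each member. Draw $\theta$ from the prior and then $X_1,X_2,\dots$ independently from $P_\theta$. Denote the posterior given $X^s$ by $\pi_s$, and the Bayes predictor by $\widehat P_s=\sum_\vartheta\pi_s(\vartheta)P_\vartheta$. For a width $w\ge2$ and real thresholds $(t_\vartheta)$, set
$$g(z)=\frac1{1+e^{-z/w}},\qquad G_s=g\big(\log\pi_s(\theta)-t_\theta\big).\tag{2}$$
Note that $g'=g(1-g)/w\le1/(4w)$ and $|g''|\le g'/w$.

**Proposition 1.** *For every such prior, width and choice of thresholds,*
$$\mathbb E G_N-\mathbb EG_n\le\Big(1+\frac1{4w}\Big)\varepsilon^\star(n,m).$$

The proof is in Appendix A. Three comments explain this choice of statistic.

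- *A bounded decision problem.* The quantity $\mathbb EG_s$ is the optimal expected reward under a bounded proper scoring rule (Savage, 1971). Comparing Bayes rewards is the classical way to bound a deficiency from below, and it is also the method of Axelrod et al. (2024). The family of rewards in (2) will serve for every class.
- *One threshold for each distribution.* Thresholding an information density is familiar from channel coding (Verdú and Han, 1994). Since $t_\theta$ may depend on $\theta$, only the fluctuations conditional on $\theta$ matter. The class therefore needs no symmetry.
- *A self-bounding statistic.* We will bound the conditional variance of $G_s$ by its own expected increment, in the manner of sharp-threshold arguments for codes (Tillich and Zémor, 2000). This avoids moment bounds on the log-posterior and any need for a packing of the class.

## 4 Main results

### 4.1 Assumptions and key quantities

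**Assumption 1.** *The sample space is standard Borel, and every $P\in\mathcal P$ has a density $p\le B$ with respect to one probability measure $\mu$, where $B\in[1,\infty]$.*

We call $B$ an *envelope* of the class. The value $B=\infty$ means only that the class is dominated. Any class on a finite set $\mathcal X$ has envelope $|\mathcal X|$. Any class of labeled examples with a fixed covariate distribution and $k$ labels has envelope $k$, including noiseless classification. Members of the class may be mutually singular.

### 4.2 The trade-off between amplification and learning

Our main theorem is proved in Section 5.

**Theorem 1.** *Suppose that Assumption 1 holds. Let $\varepsilon=\varepsilon^\star(n,m)$ and $\delta\in(0,1)$.*

*(a) If $B<\infty$, then*
$$r_N(\varepsilon+\delta)\lesssim\frac1{\delta^5}\cdot\frac N{m^2}\log\Big(2+\frac{Bm^2}N\Big).$$

*(b) There is a constant $C_\delta$, depending only on $\delta$, such that $r_N(\varepsilon+\delta)\le1/n$ whenever $m\ge C_\delta n$. This holds even if $B=\infty$.*

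The learner's failure probability is thus essentially the amplifier's error. Combining the theorem with (1) gives a two-sided bound, proved in Appendix B.3.

**Corollary 1.** *There is a universal integer $C_1$ with the following property. Suppose that Assumption 1 holds, and put $\overline r=r_n(1/20)$ and $\underline r=r_{C_1n}(1/5)$. If $\underline r>1/n$, then*
$$\Big\lfloor\frac1{400\,\overline r}\Big\rfloor\le m^\star(n)\lesssim\min\Bigg\{n,\ \sqrt{\frac{n\log(4B/\underline r)}{\underline r}}\Bigg\}.\tag{3}$$

The next theorem shows that nothing more can be deduced from the learning radius and the envelope.

**Theorem 2.** *There is a universal constant $c_0>0$ with the following property. Let $B\in[2,\infty]$, $0<r\le c_0$, and*
$$1/r\le M\le\min\Big\{c_0n,\ \sqrt{n\log(4B/r)/r}\Big\}.$$
*Then some class with envelope $B$, depending on $(n,r,M)$, satisfies $m^\star(n)\asymp M$ and $r_k(\alpha)\asymp r$ for every sample size $k$ and every $\alpha\in(0,1/2]$.*

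In particular, the logarithm in (3) cannot be removed. With a sufficiently large envelope, a class can be amplified by a constant fraction of $n$ although no sample size suffices to learn it.

### 4.3 Two nonparametric classes

Let $\mathcal V_d$ be the class of densities on $[0,1]^d$ that are at most $4$ and whose variation $|Dp|((0,1)^d)$ is at most $20d$.

**Theorem 3.** *For $\mathcal V_d$ and all large $n$, one has $r_n(1/20)\asymp r_n(1/5)\asymp n^{-1/(d+1)}$ and*
$$m^\star(n)\asymp n^{2/(d+2)}.$$

This is polynomially far from both ends of (3) in every dimension. For $d=1$, the range runs from $n^{1/2}$ to about $n^{3/4}$, and the answer is $n^{2/3}$. The obstruction is that a density may have many narrow holes. These hardly affect estimation, but a single synthetic point in a hole exposes the amplifier.

**Theorem 4.** *Let $a_1=4/5$, and $a_d=2/(d+1)$ for $d\ge2$. For the class of all log-concave densities on $\mathbb R^d$ and all large $n$,*
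$$\frac{n^{(1+a_d)/2}}{\sqrt{\log n}}\lesssim m^\star(n)\lesssim n^{(1+a_d)/2}\sqrt{\log n}.$$

The learning radius of this class is $n^{-a_d}$ up to a logarithm, so it lies at the upper end of (3), even though the support is unknown. The amplifier trims the maximum likelihood estimator so that it never exceeds a constant multiple of the true density. Theorems 2–4 are proved in Appendix C.

**Comparison with prior work.** Axelrod et al. (2024) proved that $m^\star(n)\gtrsim\sqrt{n/r}$ when $r$ is the minimax $\chi^2$ risk. Theorem 1 shows that this is optimal up to $\sqrt{\log(4B/r)}$ whenever the $\chi^2$ and Hellinger rates agree. Theorems 2 and 3 show that their guarantee fails by polynomial factors if $\chi^2$ is replaced with $H^2$. Their lower bounds, like that of Bansal et al. (2026) for parities, exploit the structure of the model. To our knowledge, neither a converse of the generality of Theorem 1 nor the rates in Theorems 3 and 4 have been published.

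## 5 Main analysis (Proof of Theorem 1)

Fix a finitely supported prior and use the notation of Section 3. Let $\lambda=\delta/6$, and let $w\ge1/\lambda$ be a width to be chosen in Step 4. Since $\pi_n(\theta)>0$ almost surely, continuity lets us choose the thresholds so that
$$\mathbb E[G_n\mid\theta]=2\lambda\quad\text{for every }\theta.$$
Write $\Delta_s=G_{s+1}-G_s$.

**Step 1: Controlling one increment.** The expected increment of the log-posterior is the Kullback–Leibler risk of the Bayes predictor (see Yang and Barron, 1999). We need a version of this identity for $G_s$ that also controls the second moment. It is proved in Appendix B.1.

**Lemma 2.** *For every $s$,*
$$\mathbb E[\Delta_s\mid\theta,X^s]\ge\frac{G_s(1-G_s)}wH^2(P_\theta,\widehat P_s),\tag{4}$$
$$\mathbb E\Delta_s^2\le4\,\mathbb E\Delta_s.\tag{5}$$
*If $B<\infty$, then for every $u\ge0$,*
$$\mathbb E\Delta_s^2\le\frac{1+u}w\mathbb E\Delta_s+\frac{Be^{-u}}{4w^2}.\tag{6}$$

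By (4), $\mathbb E[G_s\mid\theta]$ is non-decreasing in $s$. Proposition 1 gives
$$\sum_{s=n}^{N-1}\mathbb E\Delta_s\le\varepsilon+\lambda\le2,\tag{7}$$
and every term of this sum is nonnegative.

**Step 2: Keeping the statistic away from 0 and 1.** Call $s\in\{n,\dots,N-1\}$ *good* if
$$(s+2)\,\mathbb E\Delta_s^2\le\lambda^3/2 .$$
Given $\theta$, the variable $G_{s+1}$ is a symmetric function of independent observations, and $G_s$ is the same statistic with one observation left out. The Efron–Stein inequality states that $\mathrm{Var}\,F\le\sum_i\mathbb E(F-F_i)^2$ whenever $F_i$ does not depend on the $i$th variable (Boucheron et al., 2013, Theorem 3.1). Hence
$$\mathrm{Var}(G_{s+1}\mid\theta)\le(s+1)\,\mathbb E[\Delta_s^2\mid\theta].$$
Since $G_s=G_{s+1}-\Delta_s$, every good $s$ satisfies
$$\mathbb E\,\mathrm{Var}(G_s\mid\theta)\le2(s+2)\,\mathbb E\Delta_s^2\le\lambda^3.$$
We also have $\mathbb E[G_s\mid\theta]\ge2\lambda$, so Chebyshev's inequality gives $\mathbb P(G_s<\lambda)\le\lambda$. In the other direction, (7) gives
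$$\mathbb P(G_s>1-\lambda)\le\mathbb EG_s+\lambda\le\varepsilon+4\lambda.$$
The event $\mathcal E_s=\{\lambda\le G_s\le1-\lambda\}$ therefore fails with probability at most $\varepsilon+5\lambda$.

**Step 3: Bounding the error of the Bayes predictor.** On $\mathcal E_s$ we have $G_s(1-G_s)\ge\lambda/2$. By (4),
$$\mathbb E\big[H^2(P_\theta,\widehat P_s)\mathbf 1_{\mathcal E_s}\big]\le2w\,\mathbb E\Delta_s/\lambda.$$
Markov's inequality and Step 2 now show that every good $s$ satisfies
$$\mathbb P\Big(H^2(P_\theta,\widehat P_s)>\frac{2w\,\mathbb E\Delta_s}{\lambda^2}\Big)\le\varepsilon+6\lambda=\varepsilon+\delta.\tag{8}$$

**Step 4: Choosing the width and removing the prior.** For part (a), let $R=m^2/N$. We may assume $R>1$, since $H^2\le2$ makes the claim trivial otherwise. Set
$$\Lambda=\log(2+BR)>1,\qquad w=\frac{20N\Lambda}{\lambda^3m}.$$
By (7), some $s$ has $\mathbb E\Delta_s\le2/m$. For this $s$, inequality (6) with $u=\Lambda$ gives
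$$\mathbb E\Delta_s^2\le\frac{4\Lambda}{wm}+\frac1{4w^2R}=\frac{\lambda^3}{5N}+\frac{\lambda^6}{1600N\Lambda^2}\le\frac{\lambda^3}{4N}.$$
As $s+2\le2N$, this $s$ is good. The error level in (8) is at most $80N\Lambda/(\lambda^5m^2)$.

For part (b), take $w=1/\lambda$. Choose $C_\delta$ so that $m\ge C_\delta n$ implies $\sum_{s=n}^{N-1}(s+2)^{-1}\ge16/\lambda^3$. By (7), some $s$ then has $(s+2)\mathbb E\Delta_s\le\lambda^3/8$. This $s$ is good by (5), and the error level in (8) is at most $1/(4n)$.

Neither of these two bounds depends on the prior. The following form of the minimax theorem, proved in Appendix B.2, completes the proof.

**Lemma 3.** *Suppose that, for every finitely supported prior, some $\mu$-density estimator based on $N$ observations has squared Hellinger error above $r$ with Bayes probability at most $\alpha$. Then $r_N(\alpha)\le4r$.*

## 6 Discussion

We have identified the amplification sizes that are compatible with a given learning radius and envelope, and we have shown that natural classes occupy different positions among them.

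Several questions remain. Theorem 4 leaves a gap of a factor $\log n$. The learner in Theorem 1 comes from a minimax argument and is not extracted from the amplifier, so we do not know whether efficient amplification implies efficient learning. Finally, it would be useful to have a geometric quantity that predicts where a given class falls in (3). Our examples suggest that it should measure how reliably an estimator can avoid the regions where the true density vanishes.

## A Proof of Proposition 1

Let $f_\vartheta(v)=v\,g(\log v-t_\vartheta)$, with all expressions at $v=0$ defined by continuity. Evaluating $g$ and its derivatives at $\log v-t_\vartheta$, we have
$$f_\vartheta'=g+g'\in[0,1],\qquad f_\vartheta''=(g'+g'')/v\ge0.$$
For a probability vector $a$, define the reward
$$U(a,\theta)=f_\theta'(a_\theta)-\sum_\vartheta a_\vartheta\,g'(\log a_\vartheta-t_\vartheta)\in\Big[-\frac1{4w},1\Big].$$
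For every probability vector $\pi$, convexity gives
$$\sum_\vartheta\pi_\vartheta U(a,\vartheta)=\sum_\vartheta\big[f_\vartheta(a_\vartheta)+f'_\vartheta(a_\vartheta)(\pi_\vartheta-a_\vartheta)\big]\le\sum_\vartheta f_\vartheta(\pi_\vartheta),$$
with equality at $a=\pi$. The optimal expected reward from $s$ observations is therefore $\mathbb E\sum_\vartheta f_\vartheta(\pi_s(\vartheta))=\mathbb EG_s$.

Apply the optimal rule for $N$ observations to the output of an amplifier with error $\varepsilon'$. The resulting rule uses $n$ observations and earns at least $\mathbb EG_N-(1+\frac1{4w})\varepsilon'$. Letting $\varepsilon'\downarrow\varepsilon^\star(n,m)$ proves the claim. ∎

## B Proofs of the main lemmas

### B.1 Proof of Lemma 2

Condition on $(\theta,X^s)$. Let $p$ and $q$ be the densities of $P_\theta$ and $\widehat P_s$, and let $z=\log\pi_s(\theta)-t_\theta$. By Bayes' rule,
$$\Delta_s=g(z+\xi)-g(z),\qquad\xi=\log\frac{p(X_{s+1})}{q(X_{s+1})}.$$
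Here $\xi$ is finite almost surely, because $q\ge\pi_s(\theta)p$. Put $y=1-e^{-\xi/2}$ and
$$\beta=\Delta_s-g'(z)(1-e^{-\xi})=\Delta_s-g'(z)(2y-y^2).$$

**First moment.** Since $|g''|\le g'/2$, we have $e^{-|v|/2}\le g'(z+v)/g'(z)\le e^{|v|/2}$. Integrating from $0$ to $\xi$ gives, for either sign of $\xi$,
$$\Delta_s\ge2g'(z)y,\qquad\text{and hence}\qquad\beta\ge g'(z)y^2\ge0.\tag{9}$$
Under the conditioning, $\mathbb E[1-e^{-\xi}]=\int_{\{p=0\}}q\,d\mu$ and $\mathbb Ey^2=\int_{\{p>0\}}(\sqrt p-\sqrt q)^2d\mu$. Thus
$$\mathbb E\Delta_s=\mathbb E\beta+g'(z)\int_{\{p=0\}}q\,d\mu\ \ge\ g'(z)H^2(P_\theta,\widehat P_s).$$
This proves (4), and it also shows that $\mathbb E\beta\le\mathbb E\Delta_s$.

**Second moment.** If $\xi\le0$, then $2g'(z)y\le\Delta_s\le0$, so $\Delta_s^2\le4g'(z)\beta\le\beta/w$ by (9).

If $\xi>0$, then (9) gives $g'(z)\le\Delta_s/(2y)$, and therefore $\beta\ge\Delta_sy/2$. In this case we also have $\Delta_s\le\xi/(4w)$ and $y\ge\frac{\xi/2}{1+\xi/2}$. In both cases,
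$$\Delta_s^2\le\frac{1+\max\{\xi,0\}/2}w\,\beta.\tag{10}$$
For $\xi\le2$, this is at most $\beta$. For $\xi>2$, we have $y>1/2$ and so $\Delta_s^2\le\Delta_s\le4\beta$. This proves (5).

**Large values of $\xi$.** Now condition on $X^s$ alone, so that $X_{s+1}$ has density $q$. Since $p\le B$,
$$\mathbb P(\xi>v)\le\mathbb P\big(q(X_{s+1})<Be^{-v}\big)\le Be^{-v}.$$
Integrating this tail gives, for $v\ge0$,
$$\mathbb E[\xi^2\mathbf 1_{\{\xi>v\}}]\le Be^{-v}(v^2+2v+2)\le4Be^{-v/2}.$$
To obtain (6), use (10) on $\{\xi\le2u\}$, and use $\Delta_s^2\le\xi^2/(16w^2)$ on the complement. ∎

### B.2 Proof of Lemma 3

This is a standard compactness argument (see Le Cam, 1986). Let $\mathcal A$ be the set of nonnegative functions in the unit ball of $L^2(\mu)$. It is compact and metrizable in the weak topology. For each $P$, the set $F_P=\{\psi\in\mathcal A:\|\psi-\sqrt p\|^2\le r\}$ is closed.

The Markov kernels from $\mathcal X^N$ to $\mathcal A$ form a convex, weak-* compact subset of the dual of $L^1(\mu^N;C(\mathcal A))$. The probability under $P^N$ that a kernel outputs a point of $F_P$ is affine and upper semicontinuous in the kernel. By the minimax theorem of Fan (1953), the best worst-case value of this probability is attained, and it equals the infimum of the Bayes values over finitely supported priors. It is therefore at least $1-\alpha$.

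Given the output $\psi$ of an optimal kernel, report the density $\psi^2/\|\psi\|^2$, or any density if $\psi=0$. Since $1-\|\psi\|\le\|\psi-\sqrt p\|$, normalizing at most doubles the distance to $\sqrt p$. ∎

### B.3 Proof of Corollary 1

The lower bound follows from (1). For the upper bound, take $\delta=1/10$ and $C_1=1+\lceil C_\delta\rceil$. If $m^\star(n)\ge(C_1-1)n$, then Theorem 1(b) gives $\underline r\le1/n$, contrary to assumption. Hence $m=m^\star(n)$ satisfies $N\le C_1n$.

If $m\ge1$ and $B<\infty$, Theorem 1(a) with $R=m^2/N$ gives
$$\underline rR\lesssim\log(2+BR)\le\log(4B/\underline r)+\log(1+\underline rR),$$
where we used $\underline r\le2$. It follows that $\underline rR\lesssim\log(4B/\underline r)$, which proves (3). ∎

## C Proofs of Theorems 2–4

We use two auxiliary lemmas, proved in Appendix D. The first adapts the test of Axelrod et al. (2020) that checks the support and counts distinct values. The second is Assouad's argument.

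**Lemma 4.** *Suppose that each observation is a finite list of points, all of which lie almost surely in a set $S_P$. Fix a prior on $\mathcal P$, finitely many disjoint cells, and $\gamma\in(0,1)$. Let $O_s$ be the number of cells met by $s$ observations. Assume that:*

1. *given $X^n$, any $j$ points in distinct cells not met by $X^n$ all belong to $S_P$ with probability at most $(1-\gamma)^j$;*
2. *$O_n$ and $O_N$ have variance at most $V$, and $\mathbb EO_N-\mathbb EO_n\ge6\sqrt V+3/\gamma$.*

*Then $\varepsilon^\star(n,m)\ge1/2$.*

**Lemma 5.** *Suppose that $\mathcal P$ contains densities $\{p_\sigma:\sigma\in\{0,1\}^J\}$. Suppose that there are disjoint sets $A_1,\dots,A_J$ such that $p_\sigma$ depends only on $\sigma_j$ within $A_j$, and does not depend on $\sigma$ elsewhere. If all pairs differing in one coordinate have squared Hellinger distance in $[\eta,1/(100k)]$, then $r_k(1/5)\ge J\eta/40$.*

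### C.1 Proof of Theorem 2

**Step 1: A family of classes.** Fix $\gamma\in(0,1/2]$ and a random length $\ell\in\{0,\dots,L\}$ with mean $\bar\ell$ and variance $v>0$. An observation from $P_S$ is a list of $\ell$ independent uniform points of $S$. Here $S\subset[0,1]$ ranges over finite unions of intervals of total length $1-\gamma$.

Let $P_0$ be the same distribution with $S=[0,1]$. Since $dP_S/dP_0\le(1-\gamma)^{-\ell}$, the class has envelope $\mathbb E(1-\gamma)^{-\ell}$. Put
$$\rho=\mathbb E\min\{1,\gamma\ell\},\qquad M_0=\sqrt{nv}/\bar\ell,$$
and let $T_s$ be the total number of points in $s$ observations.

Both lower bounds use the following prior. Divide $[0,1]$ into $K$ equal cells, regard each as a circle, and independently delete from each a uniformly placed arc of relative length $\gamma$. The likelihood depends on $S$ only through the event that all observed points lie in $S$. Under the posterior, the arcs in cells not met by the data therefore remain independent and uniform.

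**Step 2: The learning radius.** The constant estimator $P_0$ has error $2-2\mathbb E(1-\gamma)^{\ell/2}\le2\rho$.

Conversely, fix $k$ and draw $S,S'$ independently from the posterior given $k$ observations. At most $kL$ cells are met, so $|S\cap S'|\to(1-\gamma)^2$ in probability as $K\to\infty$. Consequently,
$$H^2(P_S,P_{S'})\to2-2\mathbb E(1-\gamma)^\ell>\rho.$$
Suppose that an estimator has error at most $r'$ with probability at least $1/2$. By Jensen's inequality, it is this close to both $P_S$ and $P_{S'}$ with probability at least $1/4$. This forces $4r'\ge\rho$. Thus $r_k(\alpha)\asymp\rho$ for all $k$ and all $\alpha\le1/2$.

**Step 3: Amplifying by regrouping.** Let $F_s$ be the distribution function of $T_s$, and let $\kappa=\sup_t(F_n(t)-F_N(t))$. Since $\mathbb E|\ell-\bar\ell|^3\le Lv$, the Berry–Esseen theorem gives
$$\mathbb P(t-x<T_n\le t)\lesssim(x+L)/\sqrt{nv}\qquad\text{for all }t\text{ and all }x\ge0.$$
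Averaging over $x=T_N-T_n$, which is independent of $T_n$, yields $\kappa\lesssim(m+L/\bar\ell)/M_0$.

For $U$ uniform on $[0,1]$, couple $T_n=F_n^{-1}(U)$ with $T'=F_N^{-1}\big((U-\kappa)\bmod1\big)$. Then $T'$ has the law of $T_N$, and $T'\le T_n$ whenever $U>\kappa$.

The amplifier draws $T'$ given $T_n$. It then draws $N$ lengths from their joint law conditional on having sum $T'$, and fills the lists with the first $T'$ observed points. The observed points are independent and uniform on $S$ whatever the lengths are. The output can thus be coupled to a genuine sample so that the two agree unless $T'>T_n$. Hence
$$\varepsilon^\star(n,m)\lesssim(m+L/\bar\ell)/M_0.\tag{11}$$

**Step 4: The converse.** The prior satisfies the first condition of Lemma 4. As $K\to\infty$, the mean and variance of $O_s$ tend to $s\bar\ell$ and $sv$. Since $9>6\sqrt2$, the lemma gives
$$\varepsilon^\star(n,m)\ge1/2\qquad\text{if}\quad9M_0+3/(\gamma\bar\ell)\le m\le n.\tag{12}$$

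**Step 5: Choosing the parameters.** Note that $M\ge1/c_0$.

*(i) The case $M\le\sqrt{n/r}$.* Let $\ell$ be Bernoulli with mean $b=\max\{2r,\ n/(n+M^2)\}$, and let $\gamma=r/b$. Then $\rho=\gamma\bar\ell=r$, and the envelope is at most $1+2r\le B$. Moreover,
$$M_0=\sqrt{n(1-b)/b}\in[M/2,M],\qquad L/\bar\ell\le1+M^2/n\le2c_0M.$$

*(ii) The case $M>\sqrt{n/r}$.* Put $x=M^2r/n\in(1,\log(4B/r)]$ and $L=\max\{2,\lfloor x/2\rfloor\}\asymp x$. Take $\gamma=1/2$, and let $\ell$ equal $1$ with probability $r$, $L$ with probability $r/L$, and $0$ otherwise. Then
$$\rho\asymp\gamma\bar\ell=r,\qquad v\asymp rL,\qquad M_0\asymp M,\qquad L/\bar\ell\le M^2/n\le c_0M.$$
Since $2^L\le\max\{4,2\sqrt{B/r}\}$, the envelope is at most $1+3r+\sqrt{Br}\le B$.

In both cases, (11) and (12) give $m^\star(n)\asymp M$ when $c_0$ is small enough. ∎

### C.2 Proof of Theorem 3

**Step 1: Estimator and amplifier.** Partition $[0,1]^d$ into cubes $I_j$ of side $h$, and let $\widehat p_j$ be their empirical frequencies among $k$ observations. Define
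$$\widehat Q=\sum_j\widehat p_j\,\mathrm{Unif}(I_j),\qquad\widetilde Q=\sum_j\widehat p_j\,P(\cdot\mid I_j).$$
Then $\mathbb E\chi^2(\widetilde Q\|P)\le h^{-d}/k$. If $\bar p$ denotes the average of $p$ over each cube, the Poincaré inequality for functions of bounded variation gives
$$\mathbb E\,\mathsf{TV}(\widehat Q,\widetilde Q)\le\tfrac12\|p-\bar p\|_1\lesssim h.$$
It follows that $\mathbb EH^2(\widehat Q,P)\lesssim h+h^{-d}/k$. Optimizing over $h$ gives $r_n(1/20)\lesssim n^{-1/(d+1)}$.

Lemma 1 gives $\varepsilon^\star(n,m)\lesssim m(h+h^{-d/2}/n)$. Taking $h\asymp n^{-2/(d+2)}$ proves that $m^\star(n)\gtrsim n^{2/(d+2)}$.

**Step 2: The lower bound for learning.** Let $A=[0,1/2]\times[0,1]^{d-1}$, and let $1/h$ be a multiple of $4$. Group the $K=h^{-d}/2$ cubes of $A$ into pairs. In each pair, put density $4h$ on one cube and $0$ on the other. Put density $2(1-h)$ outside $A$.

These densities have variation at most $2+2d$. Switching one pair moves the density by squared Hellinger distance $8h^{d+1}$. Take $h$ to be a small multiple of $n^{-1/(d+1)}$. Lemma 5 then gives $r_n(1/5)\gtrsim h$.

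**Step 3: The converse for amplification.** Keep $A$ and $K=h^{-d}/2$, but now take
$$h\asymp n^{-2/(d+2)},\qquad b=\min\{1,K/n\},\qquad J=\lfloor h^{1-d}/b\rfloor,\qquad\gamma=J/K\asymp h/b.$$
Then $\gamma\le1/2$ for large $n$. Delete a uniformly random set of $J$ cubes of $A$. Spread mass $b$ uniformly over the remaining cubes, and mass $1-b$ uniformly outside $A$. The density is at most $4b$ on $A$ and at most $2$ elsewhere. Its variation is at most $2+4b(1+2dJh^{d-1})\le14d$.

Given the data, the deleted set is uniform among the $J$-subsets of the cubes not met. The first condition of Lemma 4 therefore holds, with the cubes of $A$ as cells.

Each remaining cube has probability $\omega=b/(K-J)\le2/n$. For $m\le n$,
$$\mathbb EO_N-\mathbb EO_n=\sum_{s=n}^{N-1}b(1-\omega)^s\gtrsim mb.$$
We bound the variances by the Efron–Stein inequality. If $b=K/n$, compare $O_s$ with the leave-one-out count, which gives $\mathrm{Var}\,O_s\le sb$. If $b=1$, compare it with that count plus one, which gives $\mathrm{Var}\,O_s\le s^2\omega$. The law of $O_s$ does not depend on the deleted set, so in both cases we may take $V\asymp(nb)^2/K$.

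Lemma 4 now applies once $m$ exceeds a large multiple of $n/\sqrt K+1/h\asymp n^{2/(d+2)}$. ∎

### C.3 Proof of Theorem 4

Write $a=a_d$. We use three known results.

- **(F1)** The log-concave maximum likelihood estimator $\widehat p$ based on $k$ observations satisfies $\sup_P\mathbb EH^2(\widehat p,p)\lesssim k^{-a}\log k$ (Kim and Samworth, 2016, for $d\le3$; Kur et al., 2019, for $d\ge4$).
- **(F2)** Let $P_k$ be the empirical measure and $\tau=C_d(\log k)/k$. With probability at least $0.99$, $P(S)$ and $P_k(S)$ are within a factor $2$ for every simplex $S$ for which either is at least $\tau$. This is the relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1).
- **(F3)** For a convex body $K$ and $t>0$, let $W(K,t)$ be the set of points of $K$ that lie in some closed halfspace $D$ with $\mathrm{vol}(D\cap K)<t\,\mathrm{vol}K$. Then $\mathrm{vol}\,W(K,t)\lesssim t^{2/(d+1)}\mathrm{vol}K$ (Bárány and Larman, 1988; see also Bárány, 2008). Since $W(K,t)\subseteq K$, the bound also holds with exponent $a\le2/(d+1)$.

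**Step 1: The converse.** For $d\ge2$, the unit ball contains $2J\asymp h^{1-d}$ disjoint congruent caps, each of volume $\asymp h^{d+1}$. Group them into pairs, remove one cap from each pair, and take the uniform distribution on the remaining convex body. Neighboring distributions have $H^2\asymp h^{d+1}$.

For $d=1$, start from the density $\frac34(1-x^2)$ on $[-1,1]$. On $J\asymp1/h$ disjoint intervals $[x_j,x_j+h]\subset[-1/2,1/2]$, add $\pm h^2\phi((x-x_j)/h)$. Here $\phi$ is a fixed smooth nonzero function supported in $(0,1)$, with integral zero and $|\phi''|\le1$. These densities are concave on their support, and neighbors have $H^2\asymp h^5$.

In both cases, choose $h$ so that the neighboring distance is a small multiple of $1/n$. The resulting subclass has envelope $2$, and Lemma 5 gives $r_{C_1n}(1/5)\gtrsim n^{-a}$. Corollary 1, applied to this subclass, proves the upper bound on $m^\star(n)$.

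**Step 2: A pointwise lower estimate of the density.** Let $k=\lfloor n/2\rfloor$, and take $p$ to be upper semicontinuous. Define
$$u(x)=\inf_{D\ni x}\ \sup\Big\{\frac{P_k(S)}{2\,\mathrm{vol}S}:S\subseteq D,\ P_k(S)\ge\tau\Big\},$$
with $\sup\emptyset=0$. Here $D$ ranges over closed halfspaces with rational coefficients, and $S$ over nondegenerate simplices with rational vertices. Work on the event in (F2).

For every $\eta>0$, the set $\{p\ge p(x)+\eta\}$ is compact and convex, and it does not contain $x$. Some rational halfspace $D\ni x$ is therefore disjoint from it. Every simplex admitted in the supremum for this $D$ has
$$\frac{P_k(S)}{2\,\mathrm{vol}S}\le\frac{P(S)}{\mathrm{vol}S}\le p(x)+\eta.$$
Hence $u\le p$ everywhere.

**Step 3: The lower estimate is usually accurate.** Let $x_0$ be a mode of $p$. For $j\ge1$, put
$$K_j=\{p\ge e^{-j}p(x_0)\},\qquad v_j=e^{-j}p(x_0)\,\mathrm{vol}K_j,$$
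and let $K_0=\emptyset$. Log-concavity gives $K_j-x_0\subseteq j(K_1-x_0)$. Since $v_1\le1$, it follows that $v_j\le e^{1-j}j^d$.

Every convex body contains a rational simplex occupying at least a fraction $c_d>0$ of its volume. Set $t_j=2\tau/(c_dv_j)$, and suppose that $x\in K_j\setminus K_{j-1}$ lies outside $W(K_j,t_j)$. Then every halfspace $D\ni x$ contains a rational simplex $S\subseteq K_j$ with $\mathrm{vol}S\ge c_dt_j\mathrm{vol}K_j$. This simplex has $P(S)\ge2\tau$, so $P_k(S)\ge P(S)/2\ge\tau$. Consequently,
$$u(x)\ge e^{-j}p(x_0)/4\ge p(x)/11.$$
Applying (F3) to each $K_j$, and using $a<1$, we obtain
$$P(11u<p)\lesssim\sum_{j\ge1}v_jt_j^a\lesssim\tau^a\sum_{j\ge1}v_j^{1-a}\lesssim\tau^a.$$

**Step 4: The amplifier.** Let $q=\min\{\widehat p,11u\}$, so that $q\le11p$. Where $11u\ge p$, we have $|\sqrt q-\sqrt p|\le|\sqrt{\widehat p}-\sqrt p|$. Elsewhere, $(\sqrt q-\sqrt p)^2\le11p$. By (F1), Markov's inequality and Step 3, with probability at least $0.98$,
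$$\int(\sqrt q-\sqrt p)^2\lesssim n^{-a}\log n.$$
Let $\widehat Q$ have density proportional to $q$. On this event and for large $n$, normalizing at most doubles the Hellinger distance, and $\widehat Q\le22P$. Thus
$$\chi^2(\widehat Q\|P)\le(1+\sqrt{22})^2H^2(\widehat Q,P)\lesssim n^{-a}\log n.$$
Lemma 1 with $\widetilde Q=\widehat Q$ gives $\varepsilon^\star(n,m)\le0.02+O\big(m\sqrt{n^{-1-a}\log n}\big)$. This proves the lower bound on $m^\star(n)$. ∎

## D Proofs of the auxiliary lemmas

**Proof of Lemma 1.** Condition on the first $\lfloor n/2\rfloor$ observations. Replacing $\widehat Q$ by $\widetilde Q$ changes the output law by at most $m\,\mathsf{TV}(\widehat Q,\widetilde Q)$.

Write $\chi^2=\chi^2(\widetilde Q\|P)$, which we may assume finite, and let $N'\ge n/2$ be the length of the shuffled block. The density of that block with respect to $P^{N'}$ is the average of $\prod_{i\in I}(d\widetilde Q/dP)(x_i)$ over $m$-subsets $I$. With $I,I'$ independent and uniform, its second moment is
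$$\mathbb E(1+\chi^2)^{|I\cap I'|}=\sum_j(\chi^2)^j\,\mathbb E\binom{|I\cap I'|}j\le\sum_j\binom mj\Big(\frac{m\chi^2}{N'}\Big)^j\le e^x,$$
where $x=m^2\chi^2/N'$. The total variation distance is thus at most $\min\{1,\frac12\sqrt{e^x-1}\}\le\sqrt x$. ∎

**Proof of Lemma 4.** Let $t=\mathbb EO_n+3\sqrt V$ and $j=\lceil2/\gamma\rceil\le3/\gamma$. Accept a dataset if all its points lie in $S_P$ and it meets at least $t+j$ cells. By Chebyshev's inequality, a genuine sample is accepted with probability at least $8/9$.

If $O_n\le t$, an accepted output of the amplifier must contain points of $S_P$ in $j$ cells that the input did not meet. The output is therefore accepted with probability at most $1/9+e^{-2}$. The two acceptance probabilities, averaged over the prior, differ by more than $1/2$. ∎

**Proof of Lemma 5.** Given $\widehat P$, let $\widehat\sigma_j$ be the value whose density is closer to $\widehat P$ in Hellinger distance on $A_j$. Each wrong coordinate contributes at least $\eta/4$ to $H^2(\widehat P,P_\sigma)$.

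Samples of size $k$ from neighboring densities have total variation distance at most $1/10$. Under the uniform prior, each coordinate is therefore wrong with probability at least $0.45$. Hence at least $J/10$ coordinates are wrong with probability at least $0.35>1/5$. ∎
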